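# Lower bounds for tree searches of the weight set of a multiple objective linear program

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Weight Set Decomposition Algorithm of Benson and Sun finds the $q$ efficient extreme outcomes of a linear program with $p$ objectives by means of a tree search in the weight set. We determine how small such a tree can be when arbitrary linear tests are allowed. On every instance whose outcome set has $f$ efficient faces, every tree has at least $f^{\log_3 2}$ leaves and at least $f/(1+\log_2 f)^{p-1}$ leaves. For fixed $p$, the second bound extends, with a larger power of the logarithm, to polynomial tests of bounded degree. In the worst case, the smallest tree with linear tests has $\Theta(q^{p/2})$ leaves for each fixed even $p$, and $\Theta(q\log q/\log\log q)$ leaves for $p=3$. For fixed odd $p\ge5$, its size is determined within a factor $O(\log q)$. The lower bounds are proved here, and the upper bounds are derived from known results. We also give bicriteria problems on which every run of the original algorithm takes time doubly exponential in the number of variables.

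*Keywords:* Multiple objective linear programming; Weight set decomposition; Efficient face; Linear decision tree; Binary space partition

## 1. Introduction

Consider the multiple objective linear program

$$\text{(MOLP)}\qquad \text{Vmax } Cx\quad\text{s.t. } x\in X=\{x\in\mathbb R^n\mid Ax\le b,\ x\ge0\},$$

in which $C$ has $p\ge2$ rows and $X$ is nonempty and compact. Let $Y=\{Cx\mid x\in X\}$ be the outcome set, and let $y^1,\dots,y^q$ be its efficient extreme points. The normal cones

$$W(y^i)=\{w\in\mathbb R^p\mid \langle w,y\rangle\le\langle w,y^i\rangle\text{ for all }y\in Y\}$$

have disjoint interiors and cover the weight set $W^0=\{w\in\mathbb R^p\mid w>0\}$.

Benson and Sun [3] generate $y^1,\dots,y^q$ by repeatedly finding a weight outside the cones already known. They find this weight, or show that there is none, by a tree search that branches on linear inequalities in $w$. Their algorithm was proposed as an alternative to outer approximation [2], which also generates the efficient facets of $Y$. They identify the tree search as its most demanding part and ask that it be implemented as efficiently as possible.

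Many improvements suggest themselves. One may make the branches disjoint, discard redundant inequalities, treat the cones in a different order on each branch, or cut along hyperplanes that bound no cone. Since only $q$ cones have to be told apart, one might hope for a tree with about $q$ leaves. The same hope arises when a tree is used to store the solution of a parametric program [9,16].

Three lines of earlier work bear on this question.

First, there are elementary bounds. Each cone needs a leaf, as noted in [9], and each hyperplane between adjacent cones needs a test. Such counts never exceed order $q^2$.

Second, face numbers are known to bound the *depth* of a tree that tests membership in a polyhedron. This was shown by Yao and Rivest [19] for linear tests, and by Grigoriev et al. [7] for polynomial tests. There is no corresponding bound on the size of a membership tree, since the facets can be tested one at a time. Exponential size bounds are known for finding the largest of $p$ numbers [8], which is the case where $Y$ is a simplex.

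Third, our trees are binary space partitions. These can require size $\Omega(N\log N/\log\log N)$ for $N$ disjoint segments in the plane [17], $\Omega(N^2)$ for $N$ disjoint polygons in $\mathbb R^3$ [14], and $\Omega(N^{3/2})$ for convex subdivisions of $\mathbb R^3$ of complexity $N$ [11]. Those results do not require the objects to lie in the cells of a weight set decomposition, which is a substantial restriction.

In this article, we show that on every instance a tree must have nearly as many leaves as $Y$ has efficient faces of all dimensions, when $p$ is fixed. The underlying inequality holds for all $p$ and, when $p$ may vary, is attained for every number of leaves. We then construct instances that require $\Omega(q^{\lfloor p/2\rfloor})$ leaves for fixed $p$, and instances with three objectives that require $\Omega(q\log q/\log\log q)$ leaves. By results of Kaplan et al. [12] and Tóth [18], these bounds are optimal for even $p$ and for $p=3$. To our knowledge, they are the first superquadratic bounds for weight set decompositions in fixed dimension, and the first superlinear bound for planar ones, that is, for power diagrams.

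Section 2 defines search trees and relates them to the algorithm of [3]. Section 3 gives the bounds that hold on every instance, and Section 4 treats the worst case. Section 5 examines the original tree search on a sample problem. Section 6 contains some conclusions. The lemmas are proved in Appendix A.

## 2. Preliminaries

Logarithms are to base 2. An *efficient face* is a set $G=\arg\max\{\langle w,y\rangle\mid y\in Y\}$ with $w\in W^0$. Let $f_k$ be the number of efficient faces of dimension $k$, and let $f=f_0+\dots+f_{p-1}$. Thus $f_0=q$. Let $V(G)$ be the linear span of $G-G$. Then

$$G=Y\cap\big(y+V(G)\big)\quad\text{for each }y\in G.\tag{1}$$

The weights in $W^0$ whose optimal face is $G$ form a nonempty, relatively open subset $N(G)$ of $V(G)^\perp$.

A *search tree* for $Y$ is a finite binary tree in which every node has a *region*. The root has region $W^0$. An internal node with region $R$ has a *test* $a\in\mathbb R^p$, and its children have the regions

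$$\{w\in R\mid\langle a,w\rangle>0\}\quad\text{and}\quad\{w\in R\mid\langle a,w\rangle<0\}.$$

We require both to be nonempty, since a test with an empty side can be deleted. Each leaf has a *label* $y\in\{y^1,\dots,y^q\}$, and its region lies in $W(y)$.

Let $\tau(Y)$ be the least number of leaves of a search tree for $Y$. The tree may be designed with full knowledge of $Y$. Let $\tau_p(q)$ be the largest value of $\tau(Y)$ over problems with $p$ objectives and at most $q$ efficient extreme outcomes.

We next recall the tree search of [3]. Iteration $i$ finds $y^i$ and an extreme point $x^i$ of $X$ with $Cx^i=y^i$. Let $x^{i,1},\dots,x^{i,t_i}$ be the neighbors of $x^i$ in $X$. Each surviving path $(\hat x^1,\dots,\hat x^{i-1})$ is extended in $t_i$ ways, by $\hat x^i=x^{i,j}-x^i$. The systems

$$w^{\mathrm T}C\hat x^s\ge1\quad(s=1,\dots,i),\qquad w_j\ge1\quad(j=1,\dots,p)\tag{2}$$

are then examined until a feasible one is found. Paths found to be infeasible are eliminated. The algorithm stops in iteration $q$, when it has eliminated every path.

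**Theorem 1.** *If $\dim X\ge2$, then every run of the Weight Set Decomposition Algorithm examines at least $\tau(Y)$ systems (2).*

**Proof.** Consider the tree of all paths that the run generates. Each of its leaves was examined and found infeasible. Since every $t_i\ge2$, it has more leaves than internal nodes.

Replace each internal node at level $i-1$ by a chain of the nonzero tests $C(x^{i,j}-x^i)$, $j=1,\dots,t_i$. A positive answer leads to the corresponding child. If all answers are negative, then $w\in W(y^i)$ by [3, Theorem 7], and we create a leaf labeled $y^i$. The original leaves now have empty regions. Deleting tests with an empty side gives a search tree with at most one leaf for each original internal node. □

Each of the improvements listed in Section 1 also yields a search tree.

We say that $w\in W^0$ *reaches* a node if it satisfies the inequalities on the path to that node with equality allowed. Thus a weight that lies on a test hyperplane passes to both children.

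Given a search tree, we choose for each efficient face $G$ a weight $w_G\in N(G)$ such that, for every test $a$ of the tree,

$$\langle a,w_G\rangle=0\quad\text{if and only if}\quad a\in V(G).\tag{3}$$

This only requires avoiding finitely many proper subspaces of $V(G)^\perp$. The next lemma adapts the observation on which [19] is based.

**Lemma 1.** *Suppose that $w_G$ reaches a leaf. Then the label of that leaf belongs to $G$, and the tests on its path that vanish at $w_G$ span $V(G)$.*

**Remark 1.** We will describe instances by affine functions $\ell_1,\dots,\ell_q$ on a space of dimension $p-1$, together with a bounded set of points of interest. Choose a simplex with vertices $v^1,\dots,v^p$ that contains this set in its interior, and put $y^i=(\ell_i(v^1),\dots,\ell_i(v^p))$. If $z$ has barycentric coordinates $w$, then $\ell_i(z)=\langle w,y^i\rangle$. Up to translation, $\operatorname{conv}\{y^1,\dots,y^q\}$ is the outcome set obtained when $C$ has the columns $y^i-y^q$, $i<q$, and $X=\{x\ge0\mid\sum_i x_i\le1\}$.

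## 3. Basic lower bound

At each internal node of a binary tree, designate as *light* one child that has at most half of the leaves below that node, as in [15]. The *light depth* of a leaf is the number of light nodes on its path. In a tree with $S$ leaves it is at most $\log S$.

Let $\nu(i)$ be the number of ones in the binary expansion of $i$. For $k=1$, the following lemma amounts to the recurrence used by Hart [10] to count edges in subsets of a cube.

**Lemma 2.** *If the leaves of a binary tree have light depths $d_1,\dots,d_S$, then, for each $k\ge0$,*

$$\sum_{j=1}^S\binom{d_j}{k}\le\sum_{i=0}^{S-1}\binom{\nu(i)}k.$$

*Furthermore, $\sum_{i=0}^{S-1}2^{\nu(i)}\le S^{\log 3}$.*

**Theorem 2.** *If $Y$ has a search tree with $S$ leaves, then*

$$f_k\le\sum_{i=0}^{S-1}\binom{\nu(i)}k\quad\text{for every }k\ge0.\tag{4}$$

*Consequently,*

$$\tau(Y)\ge f^{\log_3 2}\qquad\text{and}\qquad\tau(Y)\ge\frac{f}{(1+\log f)^{p-1}}.\tag{5}$$

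**Proof.** Let $G$ be an efficient face of dimension $k$. Send $w_G$ down the tree, and choose the light child whenever the test vanishes at $w_G$. By Lemma 1, the leaf obtained has a label $y\in G$, and $k$ of the vanishing tests form a basis of $V(G)$.

Assign to $G$ this leaf and the $k$ corresponding light nodes. These data determine $y$ and $V(G)$, so by (1) they determine $G$. Hence $f_k\le\sum_j\binom{d_j}k$, and Lemma 2 gives (4).

Summing (4) over all $k$ gives $f\le S^{\log3}$. Summing over $k\le p-1$ and using $\nu(i)\le\log S$ gives $f\le S(1+\log S)^{p-1}$. This implies the second bound in (5) when $S\le f$, and that bound is obvious when $S>f$. □

No smaller function of $S$ and $k$ can replace the right side of (4).

**Theorem 3.** *For each $S\ge2$, there is a problem with $p=S$ objectives for which $\tau(Y)=S$ and equality holds in (4) for every $k$.*

**Proof.** Let $n=\lceil\log S\rceil$ and $X=[0,1]^n$. Identify $0,\dots,S-1$, through their binary expansions, with a family $\mathcal D$ of subsets of $\{1,\dots,n\}$. This family is closed under taking subsets and contains all singletons. For each $J\in\mathcal D$, give $C$ a row with entries $1$ on $J$ and $-n$ elsewhere. The rows for $\emptyset$ and the singletons show that $C$ has rank $n$. Hence the faces of $X$ and $Y$ correspond.

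Let $w\in W^0$ have coordinate sum 1. Then $(C^{\mathrm T}w)_j=1-(n+1)\mu_j$, where $\mu_j$ is the total weight of the sets that omit $j$. If $J=\{j\mid(C^{\mathrm T}w)_j\ge0\}$, then $\sum_{j\in J}\mu_j\le n/(n+1)<1$. Some member of $\mathcal D$ therefore contains $J$, and so $J\in\mathcal D$.

Conversely, let $I\subseteq J\in\mathcal D$. We claim that the convex set $C^{\mathrm T}W^0$ contains a vector that is positive on $I$, zero on $J\setminus I$, and negative elsewhere. For $I=J$, put nearly all weight on the row for $J$. Otherwise choose $j\in J\setminus I$ and, by induction on $|J\setminus I|$, take a suitable convex combination of the vectors for $(I\cup\{j\},J)$ and $(I,J\setminus\{j\})$.

The efficient faces thus correspond to the pairs $I\subseteq J\in\mathcal D$, and their dimensions are $|J\setminus I|$. This gives equality in (4), and in particular $q=S$. Testing the columns of $C$ in turn gives a search tree with $S$ leaves. □

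Nonlinear branching does not avoid the cost of the faces. Define a *search tree of degree $D$* as before, but with tests that are nonzero polynomials in $w$ of degree at most $D$. As in the depth bounds of [7], we count corners of semialgebraic sets.

Let $V$ be a subspace of $\mathbb R^p$, and let $\Pi$ be the orthogonal projection onto $V$. Call $V$ a *crease* of a set $Z\subseteq\mathbb R^p$ if there are a vector $c\in V$ and an open ball $O$, centered in $V^\perp$, such that

$$O\cap V^\perp\subseteq\operatorname{cl}Z,\qquad\langle c,z\rangle\ge\|\Pi z\|\quad\text{for all }z\in O\cap\operatorname{cl}Z.\tag{6}$$

**Lemma 3.** *There is a constant $\kappa$, depending only on $p$, such that the solution set of at most $d$ strict polynomial inequalities of degree at most $D$ has at most $(D(d+2))^\kappa$ creases.*

**Theorem 4.** *Every search tree of degree $D$ for $Y$ has at least $f/(D(2+\log f))^\kappa$ leaves.*

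**Proof.** Let the tree have $S$ leaves. For a leaf $\lambda$, let $Z_\lambda\subseteq\mathbb R^p$ be defined by those inequalities on its path that lead to light nodes. There are at most $\log S$ of them.

Assign a leaf $\lambda(w)$ to each $w\in W^0$ as follows. Move to the light child if $w$ is in the closure of its region, and to the other child otherwise. Near $w$, a move of the second kind removes from the current region only zeros of the test, which form a nowhere dense set. Since all regions are open, it follows that $w\in\operatorname{cl}Z_{\lambda(w)}$, and that near $w$ this closure coincides with the closure of the region of $\lambda(w)$.

Let $G$ be an efficient face. There are finitely many leaves, so some leaf $\lambda$ is assigned to a dense subset of a nonempty, relatively open set $N'\subseteq N(G)$. Then $N'\subseteq\operatorname{cl}Z_\lambda$. Let $y$ be the label of $\lambda$, and choose $w\in N'$ with $\lambda(w)=\lambda$. A small ball $O$ about $w$ satisfies $O\cap V(G)^\perp\subseteq N'$ and $O\cap\operatorname{cl}Z_\lambda\subseteq W(y)$. In particular, $y\in G$.

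Let $c=\sum(y-y')$, summed over the extreme points $y'$ of $G$. For $z\in W(y)$ we have $\langle c,z\rangle=\sum|\langle z,y-y'\rangle|$, and this is a norm of the projection of $z$ onto $V(G)$. Hence (6) holds for a positive multiple of $c$, and $V(G)$ is a crease of $Z_\lambda$.

By (1), the leaf and the crease determine $G$. Lemma 3 gives $f\le S(D(2+\log S))^\kappa$, and the result follows as in Theorem 2. □

## 4. The worst-case size of a search tree

Theorem 2, applied to a cyclic polytope, gives $q^{\lfloor p/2\rfloor}$ leaves up to logarithmic factors. To remove these factors, we use a weighted form of the induction by which Pajor [13] counts shattered sets.

**Theorem 5.** *Let $q>p\ge2$ and $r=\lfloor p/2\rfloor$. Then*

$$\tau_p(q)\ge(2^{1/r}-1)^r\binom qr.$$

*For fixed $p$, we also have $\tau_p(q)=O(q^r)$ if $p$ is even, and $\tau_p(q)=O(q^r\log q)$ if $p$ is odd.*

**Proof.** On the hyperplane $\{u\in\mathbb R^p\mid u_{2r}=-1\}$, let $\ell_i(u)=\sum_{j=1}^pu_ji^j$ for $i=1,\dots,q$. For each $r$-element set $J\subseteq\{1,\dots,q\}$, the coefficients of $t,\dots,t^p$ in $-\prod_{i\in J}(t-i)^2$ form a point of this hyperplane. At that point, $\ell_i$ is largest exactly for $i\in J$.

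Apply Remark 1 to these points. Every $G_J=\operatorname{conv}\{y^i\mid i\in J\}$ is then an efficient face. The $y^i$ are images of $(i,i^2,\dots,i^p)$ under an invertible linear map, so any $p+1$ of them are affinely independent. For $r=1$, the bound says only that each of the $q$ cones needs a leaf. Assume that $r\ge2$, and fix a search tree with $S$ leaves.

A test has at most one representation $\sum_i\alpha_iy^i$ with $\sum_i\alpha_i=0$ and at most $r$ nonzero coefficients, because $2r\le p$. For an internal node $v$, let $\sigma(v)$ be the support of this representation, or $\emptyset$ if there is none.

We define a family $\mathcal F(v)$ of sets for each node. At a leaf, $\mathcal F(v)=\{\emptyset\}$. If the children of $v$ have the families $\mathcal F'$ and $\mathcal F''$, then

$$\mathcal F(v)=\mathcal F'\cup\mathcal F''\cup\{I\cup K\mid I\in\mathcal F'\cap\mathcal F'',\ \emptyset\ne K\subseteq\sigma(v)\setminus I\}.\tag{7}$$

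Let $\rho=2^{1/r}-1$ and $\omega(\mathcal F)=\sum_{I\in\mathcal F}\rho^{|I|}$. For each $I$ in (7), the sum of $\rho^{|K|}$ is at most $(1+\rho)^r-1=1$. Therefore

$$\omega(\mathcal F(v))\le\omega(\mathcal F'\cup\mathcal F'')+\omega(\mathcal F'\cap\mathcal F'')=\omega(\mathcal F')+\omega(\mathcal F'').$$

It follows that $\omega\le S$ at the root. To prove the lower bound, it suffices to show that the family at the root contains every $r$-element set $J$.

Let $w=w_{G_J}$. For each node $v$ that $w$ reaches, obtain $J(v)$ from $J$ by deleting the supports of all tests strictly above $v$ that vanish at $w$. We show that $J(v)\in\mathcal F(v)$, starting from the leaves.

At a leaf, the vanishing tests span $V(G_J)$ by Lemma 1. Since $r\ge2$, their supports cover $J$, and so $J(v)=\emptyset$. If the test at an internal node $v$ does not vanish at $w$, then $J(v)$ belongs to the family of the child that $w$ reaches. If the test vanishes, then $J(v)\setminus\sigma(v)$ belongs to the families of both children. In either case, (7) gives $J(v)\in\mathcal F(v)$. At the root, $J(v)=J$, as required.

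For the upper bounds we use the following theorem of Kaplan et al. [12]. Insert $q$ affine functions on $\mathbb R^{p-1}$, in general position, in random order. Then the overlay of the $q$ successive minimization diagrams has expected complexity $O(q^r)$ for even $p$, and $O(q^r\log q)$ for odd $p$.

For an ordering of $y^1,\dots,y^q$, form the search tree that compares each point with the best of its predecessors. Distinct leaves have distinct sequences of best points. They therefore correspond to distinct cells of the overlay for the functions $-\langle w,y^i\rangle$ on $\{w\mid\sum_jw_j=1\}$. A small perturbation of the points keeps every leaf region nonempty for every ordering, so general position may be assumed. Some ordering thus gives the stated bound. □

For $p=3$, there are only $O(q)$ efficient faces, and counting them cannot give a superlinear bound. We instead force the tree to cut the cones repeatedly. The idea of recursively replacing segments by thin copies of one configuration is due to Tóth [17]. Our task is to find a configuration that is hard to separate and also fits into a weight set decomposition.

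A *plane tree* is a finite binary tree with a nonzero affine function $\varphi$ on $\mathbb R^2$ at each internal node. It sends a point $z$ to the first child if $\varphi(z)\ge0$, and to the second child otherwise. The points sent to any node form a convex set. The tree *separates* a family of closed segments if no leaf receives points of two of them.

For a segment $e$, let $\beta(e)$ be one less than the number of leaves that receive points of $e$, and let $\beta(\emptyset)=0$. The leaves divide $e$ into intervals. Hence

$$\beta(e)\ge\beta(e_1)+\dots+\beta(e_s)\tag{8}$$

whenever $e_1,\dots,e_s$ are subsegments of $e$ that pairwise share at most one point.

Fix an even integer $k\ge2$. In coordinates $(\xi,\eta)$, the *basic configuration* consists of the following $3k+1$ segments, where $i=1,\dots,k$:

$$\begin{aligned}
P_i&:\ \eta=\xi/2+2+i/(2k),&&-6\le\xi\le-2,\\
Q_i^\pm&:\ \eta=\pm(i-\xi),&&-6\le\xi\le i,\\
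B&:\ \eta=0,&&0\le\xi\le k+1.
\end{aligned}$$

The pairs $Q_i^\pm$ are nested wedges. The segment $B$ runs through their tips, and the segments $P_i$ cross the extension of $B$. The perturbation in the next lemma allows the tips to be pulled away from $B$.

**Lemma 4.** *There is an $\varepsilon\in(0,1)$, depending on $k$, with the following property. If each endpoint of each segment of the basic configuration is moved by at most $\varepsilon$, then every plane tree that separates the resulting segments satisfies $\sum_e\beta(e)\ge k/2$.*

Call a finite family of closed segments *regular* if there are affine functions $\ell_e$ such that $\ell_e>\ell_{e'}$ on $e$ whenever $e'\ne e$. The open set on which $\ell_e$ is strictly largest is the *cell* of $e$. We use three properties.

(R1) An invertible affine map preserves regularity.

(R2) Segments on distinct parallel lines $\psi=c_i$, one on each line, form a regular family. The functions $2c_i\psi-c_i^2$ show this.

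(R3) Given finitely many affine functions $\ell_i$, suppose that a regular family, with functions $\ell_{ij}$, lies in each open set where $\ell_i$ is strictly largest. Then the union of these families is regular. The functions $\ell_i+\delta\ell_{ij}$, for small $\delta>0$, show this.

**Lemma 5.** *For each integer $d\ge0$ and each $M>0$, there is a regular family of $(3k+1)^d$ segments in the strip $-M\le\xi\le1$ with the following properties.*

*(i) It has $(3k)^d$ designated members, called long, whose $\xi$-ranges contain $[-M,0]$.*

*(ii) Every plane tree that separates it satisfies $\sum_e\beta(e\cap\{\xi\ge0\})\ge d(3k)^d/6$.*

**Theorem 6.** $\tau_3(q)=\Theta(q\log q/\log\log q)$.

**Proof.** For large $q$, let $k$ be the largest even integer with $N=(3k+1)^k\le q$. Then $k=(1+o(1))\log q/\log\log q$. Apply Lemma 5 with $d=k$. Since $(1+1/(3k))^k<3/2$, the sum in (ii) is at least $kN/9$.

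By (R1)–(R3), we may place $\lfloor q/N\rfloor$ affine copies of this family in the cells of parallel segments and obtain a regular family. Every plane tree that separates it has at least

$$\sum_e(\beta(e)+1)\ge\lfloor q/N\rfloor\,kN/9\ge kq/18$$

leaves.

Apply Remark 1 to the functions of this family, with a triangle that contains all its segments in its interior. The resulting problem has three objectives and one efficient extreme outcome for each segment. In any search tree for it, send ties to the positive child. In barycentric coordinates this gives a plane tree. A point of a segment lies in the closure of the region of its leaf, so the label of that leaf is the outcome belonging to the segment. The plane tree therefore separates the family, which proves the lower bound.

For the upper bound, the cones of any problem with $p=3$ divide the triangle $\{w>0\mid w_1+w_2+w_3=1\}$ into at most $q$ convex polygons. By planarity, there are $O(q)$ edges between them. Tóth [18] proved that any $N$ disjoint segments in the plane have a binary space partition of size $O(N\log N/\log\log N)$, whose open leaf regions meet no segment.

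Apply this result after shortening each edge by $\delta$ at both ends, and let $\delta\to0$. Along a subsequence, the shape of the tree is constant and its normalized tests converge. An open leaf region of the limit tree contains no relative interior point of an edge, since otherwise the same would hold for small $\delta$. Its intersection with the triangle thus lies in one polygon. Homogenizing the tests and deleting those with an empty side gives the required search tree. □

## 5. Computational considerations and sample problem

Benson and Sun observe that iteration $i$ may examine up to $t_1t_2\cdots t_i$ systems, and they eliminate infeasible paths in order to reduce this number. The following example shows that the elimination may save only a factor of about two for each level.

Let $n\ge2$ and $x_0=0$. Let $X$ be the Klee–Minty cube

$$x_{j-1}/3\le x_j\le1-x_{j-1}/3,\qquad j=1,\dots,n.$$

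Define linear functions by $g_0=0$ and $g_j=x_j-x_{j-1}/3+g_{j-1}/9$. The two objectives are $x_n$ and $-g_n(x)$. Gärtner et al. [6] showed that a planar projection of this cube can retain all its extreme points. We verify directly what we need.

**Theorem 7.** *For this problem, $q=\tau(Y)=2^n$ and $t_1\cdots t_q=n^{2^n}$. Whatever weights and order of examination are chosen, the Weight Set Decomposition Algorithm examines at least*

$$n\prod_{d=1}^nd^{\binom nd}=\Big(\big(\tfrac12-o(1)\big)n\Big)^{2^n}$$

*systems (2) in its last iteration.*

**Proof.** At an extreme point of $X$, we have $x_j\in\{a,1-a\}$ with $a=x_{j-1}/3$. Hence $x_j-x_j^2=a-a^2$, and induction gives $g_j=x_j^2$. Since $a\le1/3$, the value of $x_j$ determines $x_{j-1}$.

The $2^n$ extreme points therefore have distinct outcomes $(s,-s^2)$ with $s\ge0$. Each is uniquely optimal for a weight $(2s+\delta,1)$ with small $\delta>0$. Thus $q=2^n$, and $x^1,\dots,x^q$ are all the extreme points of $X$. Since $X$ is a combinatorial cube, every $t_i=n$. Cutting along the $q-1$ rays between consecutive cones shows that $\tau(Y)=q$.

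Fix a run. Choose $w\in W^0$ such that $x^q$ is optimal and $w^{\mathrm T}Cx$ is constant on no edge of $X$. Let $d_i$ be the number of neighbors of $x^i$ with a larger value. Any path made of such improving directions satisfies (2) at a multiple of $w$, so it is never eliminated. At least $d_1\cdots d_{q-1}$ paths therefore survive iteration $q-1$. Each has $n$ extensions, and all of these are examined in iteration $q$.

Counting each face of the cube at its unique worst extreme point gives

$$\sum_{i=1}^q(1+t)^{d_i}=(2+t)^n.$$

Hence exactly $\binom nd$ of the $d_i$ equal $d$, and only $d_q$ is zero. This gives the product. Its asymptotic form follows from Chebyshev's inequality for the binomial distribution. □

For $n=4$, the problem has 16 efficient extreme outcomes, and at least $4\cdot2^6\cdot3^4\cdot4=82{,}944$ systems are examined. For $n=6$, it has 64, and more than $10^{28}$ systems are examined.

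## 6. Concluding observations

1. The original tree search leaves much room for improvement. With two objectives it can be forced to examine $2^{\Omega(q\log\log q)}$ systems, although a tree with $q$ leaves exists.

2. No improvement that remains a search tree escapes the efficient faces. For fixed $p$ and tests of bounded degree, the number of leaves is at least their number, up to logarithmic factors, on every instance.

3. For linear tests, the worst case is now known up to a constant factor for each fixed even $p$ and for $p=3$. For odd $p\ge5$, a factor $\log q$ remains open. We also do not know whether the logarithms in (5) are needed when $p$ is fixed.

4. These bounds use no complexity assumption, but they concern trees only. They do not cover methods that merge branches, maintain a convex hull [2,5], or move between adjacent cones. Indeed, the hard instances of Section 4 have a simplex as their decision set, and their efficient extreme outcomes can be identified with $q$ linear programs.

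## Appendix A

**Proof of Lemma 1.** Let $y$ be the label of the leaf. A weight that reaches the leaf lies in the closure of its region, as one sees by joining it to a point of that region. Such a weight therefore lies in $W(y)$. In particular, $w_G\in W(y)$, and so $y\in G$.

Let $u$ be orthogonal to all tests on the path that vanish at $w_G$. For small $\delta>0$, both weights $w_G\pm\delta u$ are positive and reach the leaf. For each $y'\in G$, it follows that

$$0\ge\langle w_G\pm\delta u,\,y'-y\rangle=\pm\delta\langle u,y'-y\rangle.$$

Thus $u\in V(G)^\perp$, and the span of the vanishing tests contains $V(G)$. The reverse inclusion holds by (3). □

**Proof of Lemma 2.** Let $z=1+t$ and $H_S=\sum_{0\le i<S}z^{\nu(i)}$. Write $\preceq$ for coefficientwise comparison of polynomials in $t$. Separating even and odd $i$ gives

$$H_S=H_{\lceil S/2\rceil}+zH_{\lfloor S/2\rfloor}.\tag{A.1}$$

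We claim that

$$H_v+zH_u\preceq H_{u+v}\qquad\text{for }0\le u\le v.\tag{A.2}$$

This is clear for $u=0$, and it is (A.1) for $u=v$. Otherwise we use induction on $u+v$. By (A.1), the left side of (A.2) equals

$$\big(H_{\lceil v/2\rceil}+zH_{\lceil u/2\rceil}\big)+z\big(H_{\lfloor v/2\rfloor}+zH_{\lfloor u/2\rfloor}\big).$$

If $u$ and $v$ are not both odd, apply the induction hypothesis to each bracket, and then use (A.1).

If $u=2i+1$ and $v=2j+1$ with $i<j$, add $zt(H_{i+1}-H_i)$, which has nonnegative coefficients. The result is

$$(H_{j+1}+zH_i)+z(H_j+zH_{i+1})\preceq(1+z)H_{i+j+1}=H_{u+v}.$$

This proves (A.2).

Induction on the tree, with $u$ the number of leaves below the light child of the root, now gives $\sum_jz^{d_j}\preceq H_S$. Comparing coefficients of $t^k$ proves the first assertion.

Let $\theta=\log3$. The function $(1+s)^\theta-s^\theta$ is increasing and equals 2 at $s=1$. Hence $v^\theta+2u^\theta\le(u+v)^\theta$ for $0\le u\le v$. The second assertion follows by induction from (A.1) with $z=2$. □

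**Proof of Lemma 3.** We use two standard facts.

First, a semialgebraic set is a finite union of connected semialgebraic analytic submanifolds [4, Section 2.9].

Second, consider a set defined by a prenex first-order formula over the reals with a fixed number of variables and $s\ge2$ polynomials of degree at most $D'$. It has $(sD')^{O(1)}$ connected components. This follows from effective quantifier elimination and the bounds on components of sign conditions [1, Chapters 7 and 14].

Let $Z$ be the solution set, and decompose $\operatorname{cl}Z$ by the first fact. Let $V$ be a crease. One of the manifolds, say $\Sigma$, contains a nonempty, relatively open subset $O'$ of $O\cap V^\perp$. If $u$ is tangent to $\Sigma$ at a point of $O'$, then (6) gives $\pm\langle c,u\rangle\ge\|\Pi u\|$, so that $\Pi u=0$. Hence $\dim\Sigma=\dim V^\perp$, and $O'$ is open in $\Sigma$. By analyticity, $\Pi$ vanishes on $\Sigma$. Thus $V^\perp$ is the linear span of $\Sigma$, and there are only finitely many creases.

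Represent each crease by its symmetric idempotent matrix $\Pi$. Condition (6) defines the set of these matrices by a formula in which the number of variables depends only on $p$. The formula has $O_p(d+1)$ polynomials of degree at most $\max\{D,4\}$. Since the set is finite, the second fact bounds its cardinality as claimed. □

**Proof of Lemma 4.** Let $T_i=\operatorname{conv}(Q_i^+\cup Q_i^-)$. Parametrize $B$ affinely by $z(t)$, $0\le t\le k+1$, so that $z(t)=(t,0)$ before the perturbation. Let $i<j$, let $P$ be any of $P_1,\dots,P_k$, and let $\varphi$ be a nonzero affine function. We need three statements.

(a) The point $z(i-\frac12)$ is interior to $T_i$.

(b) If $\varphi\ge0$ on $P$ and $\varphi\le0$ on one of $Q_i^\pm$, then $\varphi$ takes both positive and negative values on one of $Q_j^\pm$.

(c) If $\varphi\ge0$ on both of $Q_i^\pm$ and $\varphi\le0$ on one of $Q_j^\pm$, then $\varphi(z(j+\frac12))<0$.

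Consider first the unperturbed configuration. Statement (a) is clear. In (c), we have $\varphi(i-\frac12,0)>0\ge\varphi(j,0)$, which gives the conclusion.

For (b), the relative interior of $P$ crosses the $\xi$-axis at a point $(a,0)$ with $-5\le a<-4$. This point is interior to $T_j$. The function $\varphi$ does not vanish on the whole axis, for it would then change sign on $P$. Since $\varphi(a,0)\ge0\ge\varphi(i,0)$, it is strictly decreasing along the axis, and so $\varphi(j,0)<0$. If the conclusion of (b) failed, we would have $\varphi\le0$ on $T_j$. This would give $\varphi(a,0)<0$, a contradiction.

Statements (b) and (c) say that finitely many systems of weak homogeneous inequalities in the coefficients of $\varphi$ have no solution on the unit sphere. By compactness, they remain true under small perturbations, and so does (a). Choose $\varepsilon$ accordingly.

Now take a plane tree that separates the perturbed segments. If every $\beta(P_i)\ge1$, we are done. Otherwise choose $P$ with $\beta(P)=0$, and follow its path from the root. At each node of this path, choose the sign of $\varphi$ so that $\varphi\ge0$ on the points that follow $P$ and $\varphi\le0$ on those that leave it.

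Let $I=\{i\mid\beta(Q_i^+)=\beta(Q_i^-)=0\}$. For $i\in I$, let $v_i$ be the first node at which $Q_i^+$ or $Q_i^-$ leaves the path. Such a node exists because the tree separates the segments.

Let $i<j$ belong to $I$. Then $v_j$ lies strictly above $v_i$. Otherwise both of $Q_j^\pm$ would arrive at $v_i$, and by (b) one of them would be divided there.

At $v_j$, therefore, both of $Q_i^\pm$ follow $P$ into the next node. By (a) and convexity, so does $z(i-\frac12)$. By (c), the point $z(j+\frac12)$ does not arrive at that next node. Hence the part of $B$ between these two points has $\beta\ge1$.

Group the elements of $I$ into disjoint consecutive pairs. By (8), we obtain $\beta(B)\ge\lfloor|I|/2\rfloor$. Each index outside $I$ contributes at least 1 through $Q_i^\pm$. Since $k$ is even,

$$\sum_e\beta(e)\ge k-|I|+\lfloor|I|/2\rfloor\ge k/2.\qquad\square$$

**Proof of Lemma 5.** We first make the basic configuration regular. Shorten each $Q_i^\pm$ so that it ends at $\xi=i-\varepsilon/4$. Consider the four functions

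$$-\xi,\qquad\eta,\qquad-\eta,\qquad\varepsilon/8.$$

The first is strictly largest on each $P_i$, the second on each $Q_i^+$, the third on each $Q_i^-$, and the fourth on $B$. This remains true when the $3k$ segments other than $B$ are prolonged any distance to the left. Each of the four groups consists of segments on distinct parallel lines, so the family is regular by (R2) and (R3).

Change the $\xi$-coordinate by the increasing affine map that takes $[-6,k+1]$ onto $[0,\frac12]$. Then prolong the $3k$ segments to $\xi=-M$. Call the resulting regular family $\mathcal E$.

We now use induction on $d$. For $d=0$, take the segment $[-M,0]\times\{0\}$. Let $d\ge1$. Suppose that $e\in\mathcal E$ lies on the line $\eta=h_e(\xi)$ and has the $\xi$-range $[a_e,b_e]$. Choose $\theta\in(0,\frac12]$ so small that each $e$ stays in its cell when prolonged to $\xi=b_e+\theta$.

For each $e$, take the family for $d-1$ and $M'=(b_e-a_e)/\theta$, and map it by

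$$(\xi',\eta')\mapsto\big(\xi,\ h_e(\xi)+\delta\eta'\big),\qquad\text{where }\xi=b_e+\theta\xi'.$$

For small $\delta>0$, this copy lies in the cell of $e$. The union of the $3k+1$ copies is regular by (R1) and (R3), and it lies in the required strip. The long members of the copy for $e$ cover the range $[a_e,b_e]$. Those with $e\ne B$ provide the $(3k)^d$ long members required in (i).

To prove (ii), take a plane tree that separates the union. In the copy for $e$, we count the ranges $\xi\ge b_e$ and $0\le\xi\le b_e$ separately, as (8) allows.

By the induction hypothesis, the first range contributes at least $(d-1)(3k)^{d-1}/6$ in each copy. The total over all copies is at least $(d-1)(3k)^d/6$.

For the second range, choose one long member uniformly at random from each of the $3k+1$ copies, and restrict it to $0\le\xi\le b_e$. Undo the change of coordinate. If $\delta$ is small enough, then for every choice the endpoints lie within $\varepsilon$ of those of the basic configuration. By Lemma 4, the values of $\beta$ on the chosen pieces sum to at least $k/2$. Each copy has $(3k)^{d-1}$ long members, so taking expectations shows that the second ranges contribute at least

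$$(3k)^{d-1}k/2=(3k)^d/6.$$

Adding the two contributions proves (ii). □
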